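\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\bsem}[1]{\llparenthesis #1\rrparenthesis}
\newcommand{\tr}[3]{\langle #1\rangle\,#2\,\langle #3\rangle}
\newcommand{\rl}[3]{\text{(#1)}\ \dfrac{#2}{#3}}
\newcommand{\fix}[1]{\mathsf{fix}(#1)}
\newcommand{\skp}{\mathsf{skip}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\lfp}{\operatorname{lfp}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Lang}{\mathcal{L}}

\title{Soundness and Completeness of APPL from Least Annotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

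\begin{document}
\maketitle

\begin{abstract}
The Abstract Program Property Logic (APPL) of Baldan, Bruni, Ranzato and Rigo is a Hoare-style logic over a complete lattice with a join basis. Its main theorem says that the logic is sound, and that it is relatively complete for expressive assertion languages. We give a simpler proof. To each compound command we attach a diagram whose edges carry its immediate subcommands. The semantics of the command at a basis element is then read off the least inductive annotation of this diagram, in the sense of Floyd. The rules for sequence, choice, iteration and fixpoint become a single rule. It is sound because that annotation is least, and completeness follows by using the annotation as a witness. The same argument covers the variant of APPL for fixpoint-free commands in which nondeterminism is a monotone complete monoid. It also needs only two of the three original expressiveness conditions. The assertion language must contain the results of running commands on its basis elements, and enough basis elements to cover each assertion, but it need not be closed under joins.
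\end{abstract}

\section{Introduction}\label{sec:intro}

Floyd's inductive assertions~\cite{Floyd} and Hoare's logic~\cite{Hoare} are two ways of recording a correctness argument. The first labels the nodes of a flowchart with assertions and checks every edge. The second follows the syntax of the program, with one rule for each construct. Abstract interpretation~\cite{CC} carries the first method over to arbitrary complete lattices of properties. Baldan, Bruni, Ranzato and Rigo~\cite{BBRR} do the same for the second. Their logic APPL has rules for widening and narrowing. It also has a disjunction rule, called (join), whose side condition of \emph{density} removes the unsoundness observed in~\cite{CCLB}.

The main theorem on APPL has two halves. Over any complete lattice with a join basis, derivable triples are valid \cite[Theorem~4.2]{BBRR}. If the assertion language is expressive, valid triples are derivable \cite[Theorem~4.5]{BBRR}. The original soundness proof checks thirteen rules with the help of five laws of the semantics and an additivity lemma \cite[Lemmas~3.11 and~3.18]{BBRR}. The completeness proof first derives strongest postconditions, with a separate construction for each form of command \cite[Lemma~4.4]{BBRR}. Both arguments are then repeated for a variant in which nondeterminism is a monoid operation.

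\paragraph{Research question.}
Since all these arguments concern the same few constructs, we ask:
\begin{center}
\emph{Is there one fact behind both the soundness and the completeness of APPL?}
\end{center}

\paragraph{The challenges.}
Floyd's method is the natural candidate, but two things get in its way.

\smallskip\noindent
\emph{Challenge 1: Intermediate assertions may not exist.}
A valid triple for $s_1;s_2$ need not factor through any assertion placed between $s_1$ and $s_2$, even if every element of the lattice is allowed (\S\,\ref{sec:example}). So validity is not equivalent to the existence of an inductive annotation.

\smallskip\noindent
\emph{Challenge 2: Nondeterminism need not be a join.}
In the monoidal variant, the operation that combines branches need not be idempotent, and its result need not lie above its arguments. The branches cannot simply be sent to a common exit node.

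\paragraph{Our contribution.}
We meet the first challenge by annotating only the outermost construct of a command, and only for one basis element at a time. We meet the second by allowing several exit nodes and summing their labels. With these choices, each of the four compound clauses of the semantics describes a least inductive annotation (Lemma~\ref{le:least}), and the four corresponding proof rules become one. The lemma gives the soundness of that rule at once. It also supplies all the assertions in a completeness proof that treats every compound command alike. Because this proof never changes the postcondition when it applies (join), it never needs a join of assertions to be an assertion.

\paragraph{Summary.}
We obtain the following from Lemma~\ref{le:least}. The only outside result we use is the Knaster--Tarski theorem.
\begin{itemize}
\item All rules of APPL are sound, including those for widening and narrowing (Theorem~\ref{th:sound}).
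\item The seven core rules are relatively complete under conditions (C1) and (C2) of~\cite{BBRR}. Its third condition, closure under joins, is not needed (Theorem~\ref{th:complete}).
\item The same two proofs cover the monoidal variant, with the restrictions it has in~\cite{BBRR}: there is no fixpoint construct, and the rule that unfolds a star has a side condition (\S\,\ref{sec:monoid}).
\end{itemize}

\section{Illustrative Example}\label{sec:example}

We borrow the program $p\triangleq(x\neq0?);(x=0?)$ from \cite[Examples~3.7 and~3.24]{BBRR}. Take the lattice of integer intervals, with the one-point intervals as basis. The semantics of APPL runs $p$ on each point of the input and joins the results. No point passes both tests, so $\tr{[-1,1]}{p}{\varnothing}$ is valid.

The diagram of $p$ is
\[
0\xrightarrow{\ x\neq0?\ }1\xrightarrow{\ x=0?\ }2 .
\]
An annotation puts an interval on each node. It is inductive when both edges become valid triples. The least inductive annotations for four inputs are
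\[
\begin{array}{c|ccc}
\text{input}&\text{node }0&\text{node }1&\text{node }2\\\hline
{[-1,-1]}&[-1,-1]&[-1,-1]&\varnothing\\
{[0,0]}&[0,0]&\varnothing&\varnothing\\
{[1,1]}&[1,1]&[1,1]&\varnothing\\\hline
{[-1,1]}&[-1,1]&[-1,1]&[0,0]
\end{array}
\]
The last row shows that no single annotation proves our triple, since an interval that contains $-1$ and $1$ also contains $0$. Each of the first three rows, however, proves $\tr{b}{p}{\varnothing}$ for a basis element $b$. Rule (join) combines these three conclusions into the triple we want. The general completeness proof consists of these same two steps.

\section{Semantic Model}\label{sec:model}

We recall the semantics of~\cite{BBRR} and then restate it in terms of annotations.

\paragraph{Order-theoretic notions.}
Throughout, $(D,\sqsubseteq)$ is a complete lattice, and all joins and meets are taken in $D$. We fix a \emph{basis} $B\subseteq D$. This means that $d=\bigsqcup B(d)$ for every $d\in D$, where $B(d)\triangleq\{b\in B\mid b\sqsubseteq d\}$. A set $X\subseteq D$ is \emph{dense} if each element of $B(\bigsqcup X)$ lies below a member of $X$. By the Knaster--Tarski theorem~\cite{Tarski}, a monotone map $f:D\to D$ has a least fixpoint $\lfp f$, which is also the least $x$ with $f(x)\sqsubseteq x$.

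\subsection{Commands and Their Semantics}

Commands are given by
\[
r::= e\mid r;r\mid r+r\mid r^*\mid\fix{r},
\]
where $e$ ranges over a set of \emph{elementary} commands that includes $\skp$. All other commands are \emph{compound}. We put $s^0\triangleq\skp$ and $s^{i+1}\triangleq s^i;s$.

Nondeterminism is interpreted by a sum $\bigoplus$ of indexed families in $D$. We treat the two settings of~\cite{BBRR} together.
\begin{itemize}
\item In the \emph{domain setting}, $\oplus$ is $\sqcup$ and all commands are allowed.
\item In the \emph{monoid setting}, $(D,\oplus)$ is a complete monoid: a one-term sum equals its term, and sums may be regrouped along any partition of the index set. Sums are monotone for the pointwise order on families. Commands do not contain $\mathsf{fix}$.
\end{itemize}
A reader interested only in abstract interpretation may read $\oplus$ as $\sqcup$ everywhere.

\begin{definition}[Basis and full semantics]\label{de:sem}
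Each elementary command comes with a monotone map $\bsem{e}:B\to D$, where $\bsem{\skp}b=b$. The maps $\bsem{r}:B\to D$ and $\sem{r}:D\to D$ are defined by $\sem{r}d\triangleq\bigsqcup_{b\in B(d)}\bsem{r}b$ and
\begin{align*}
\bsem{s_1;s_2}b&\triangleq\sem{s_2}(\bsem{s_1}b), &
\bsem{s_1+s_2}b&\triangleq\bsem{s_1}b\oplus\bsem{s_2}b,\\
\bsem{s^*}b&\triangleq\textstyle\bigoplus_{i\in\N}\bsem{s^i}b, &
\bsem{\fix{s}}b&\triangleq\lfp(\lambda x.\ b\sqcup\sem{s}x). \tag*{$\lozenge$}
\end{align*}
\end{definition}

Since $\bsem{s^i}b=\sem{s}^i(b)$, this is a structural recursion. Each $\sem{r}$ is monotone because $B(d)$ grows with $d$. Each $\bsem{r}$ is monotone by structural induction, because the clauses use only monotone operations. In particular $\sem{r}b=\bsem{r}b$ for $b\in B$. Finally, by the definition of a join,
\begin{equation}\label{eq:point}
\sem{r}h\sqsubseteq k\quad\Longleftrightarrow\quad \bsem{r}b\sqsubseteq k\ \text{ for all }b\in B(h).
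\end{equation}

\subsection{Diagrams and Annotations}

\begin{definition}[Diagram, annotation]\label{de:diagram}
The \emph{diagram} of a compound command $r$ is the directed graph below. Its entry is node $0$, and its edges are labelled by immediate subcommands of $r$. It has a set $E$ of exits, and a command $t_v$ is attached to each node $v$.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c|c}
r&\text{edges}&E&t_0,\ t_1,\ \dots\\\hline
s_1;s_2&0\xrightarrow{s_1}1\xrightarrow{s_2}2&\{2\}&\skp,\ \ s_1,\ \ (s_1;s_2)\\
s_1+s_2&1\xleftarrow{s_1}0\xrightarrow{s_2}2&\{1,2\}&\skp,\ \ s_1,\ \ s_2\\
s^*&0\xrightarrow{s}1\xrightarrow{s}2\xrightarrow{s}\cdots&\N&s^0,\ \ s^1,\ \ s^2,\ \dots\\
\fix{s}&0\xrightarrow{s}0&\{0\}&\fix{s}
\end{array}
\]
An \emph{annotation} $x$ of $r$ assigns an element $x_v\in D$ to each node $v$. It is \emph{inductive} if $\sem{s}x_u\sqsubseteq x_v$ for every edge $u\xrightarrow{s}v$. Its \emph{output} is $\out(x)\triangleq\bigoplus_{v\in E}x_v$. Annotations are ordered pointwise, so $\out$ is monotone. \hfill$\lozenge$
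\end{definition}

\begin{lemma}[Least annotation]\label{le:least}
Let $r$ be compound and $b\in B$, and put $a^b_v\triangleq\bsem{t_v}b$. Then $a^b$ is the least inductive annotation of $r$ whose value at the entry is above $b$, and $\out(a^b)=\bsem{r}b$.
\end{lemma}

\begin{proof}
Write $a=a^b$. The equation for $\out(a)$ restates Definition~\ref{de:sem}.

The first three diagrams are trees with root $0$. In them $a_0=b$, and $a_v=\sem{s}a_u$ on each edge $u\xrightarrow{s}v$. Indeed, either $t_v=t_u;s$, or else $u=0$ and $t_v=s$. So $a$ is inductive. Let $x$ be inductive with $b\sqsubseteq x_0$. The inequality $a_u\sqsubseteq x_u$ holds at the root and passes along every edge, since $a_v=\sem{s}a_u\sqsubseteq\sem{s}x_u\sqsubseteq x_v$.

In the last diagram, the two requirements on $x$ say that $b\sqcup\sem{s}x_0\sqsubseteq x_0$. The least solution is $\bsem{\fix{s}}b=a_0$, by Knaster--Tarski.
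\end{proof}

\section{The Metatheory of APPL}\label{sec:logic}

\subsection{The Logic}

Fix any \emph{assertion language} $\Lang\subseteq D$.

\begin{definition}[Validity]
A \emph{triple} $\tr{h}{r}{k}$ consists of a command $r$ and assertions $h,k\in\Lang$. It is \emph{valid} when $\sem{r}h\sqsubseteq k$. \hfill$\lozenge$
\end{definition}

\begin{figure}[t]
\small
\emph{Core rules}
\begin{gather*}
\rl{basic}{\sem{e}h\sqsubseteq k}{\tr{h}{e}{k}}\qquad
\rl{seq}{\tr{h}{s_1}{j}\quad\tr{j}{s_2}{k}}{\tr{h}{s_1;s_2}{k}}\qquad
\rl{inv-fix}{\tr{h}{s}{h}}{\tr{h}{\fix{s}}{h}}\\[1.5ex]
\rl{choice}{\tr{h}{s_1}{k_1}\quad\tr{h}{s_2}{k_2}\quad k_1\oplus k_2\sqsubseteq k}{\tr{h}{s_1+s_2}{k}}\\[1.5ex]
\rl{iter}{\forall i\in\N.\ \tr{h_i}{s}{h_{i+1}}\quad\bigoplus_i h_i\sqsubseteq k}{\tr{h_0}{s^*}{k}}\qquad
\rl{cons}{h\sqsubseteq h'\quad\tr{h'}{r}{k'}\quad k'\sqsubseteq k}{\tr{h}{r}{k}}\\[1.5ex]
\rl{join}{\{h_i\}_{i\in I}\text{ dense}\quad h\sqsubseteq\bigsqcup_i h_i\quad\forall i\in I.\ \tr{h_i}{r}{k_i}\quad\bigsqcup_i k_i\sqsubseteq k}{\tr{h}{r}{k}}
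\end{gather*}
\emph{Auxiliary rules}
\begin{gather*}
\rl{meet}{h\sqsubseteq\bigsqcap_i h_i\quad\forall i\in I.\ \tr{h_i}{r}{k_i}\quad\bigsqcap_i k_i\sqsubseteq k}{\tr{h}{r}{k}}\\[1.5ex]
\rl{inv-star}{\tr{h}{s}{h}\quad\bigoplus_{i\in\N}h\sqsubseteq k}{\tr{h}{s^*}{k}}\qquad
\rl{fix-star}{\tr{h}{\fix{s}}{k}}{\tr{h}{s^*}{k}}\\[1.5ex]
\rl{rec-fix}{\tr{h}{\skp+s}{h'}\quad\tr{h'}{\fix{s}}{k}}{\tr{h}{\fix{s}}{k}}\qquad
\rl{widen}{\tr{h}{\skp+s}{h'}\quad\tr{h\,\nabla\,h'}{\fix{s}}{k}}{\tr{h}{\fix{s}}{k}}\\[1.5ex]
\rl{rec-star}{\tr{h}{s^*}{j}\quad\tr{j}{s}{l}\quad h\oplus l\sqsubseteq k}{\tr{h}{s^*}{k}}\qquad
\rl{narrow}{\tr{h}{\fix{s}}{j}\quad\tr{j}{s}{l}\quad h\sqcup l\sqsubseteq h'}{\tr{h}{\fix{s}}{j\,\Delta\,h'}}
\end{gather*}
\caption{The rules of APPL~\cite{BBRR}. Those that mention $\mathsf{fix}$ belong to the domain setting only.}
\label{fig:rules}
\end{figure}

Figure~\ref{fig:rules} lists the rules. Derivations are well-founded trees, and the index sets $I$ may be empty or infinite. Of the widening and narrowing operators $\nabla,\Delta:\Lang\times\Lang\to\Lang$ we use only that $h\sqsubseteq h\,\nabla\,h'$ and $j\sqcap h'\sqsubseteq j\,\Delta\,h'$. As in~\cite{BBRR}, rule (rec-star) requires of the body $s$ that
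\begin{equation}\label{eq:S}\tag{S}
\textstyle\bigoplus_{i\in\N}\sem{s}d_i\sqsubseteq\sem{s}\bigl(\bigoplus_{i\in\N}d_i\bigr)\qquad\text{for all }d_0,d_1,\ldots\in D.
\end{equation}
In the domain setting this always holds, by monotonicity.

Five of the rules say the same thing about different diagrams. For a compound command $r$ and an annotation $x$ of $r$ with values in $\Lang$, consider
\[
\rl{ann}{h\sqsubseteq x_0\qquad\tr{x_u}{s}{x_v}\ \text{ for every edge }u\xrightarrow{s}v\qquad\out(x)\sqsubseteq k}{\tr{h}{r}{k}}.
\]
Rules (seq), (choice), (iter), (inv-fix) and (inv-star) are instances of (ann), with $x$ equal to
\[
(h,j,k),\qquad(h,k_1,k_2),\qquad(h_0,h_1,\ldots),\qquad(h),\qquad(h,h,\ldots),
\]
respectively. Conversely, any use of (ann) is a use of (seq), (choice), (iter) or (inv-fix) with precondition $x_0$, followed by (cons). So (ann) is derivable from the core rules.

\subsection{Soundness}

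\begin{theorem}[Soundness]\label{th:sound}
In both settings and for every $\Lang$, each derivable triple is valid.
\end{theorem}

\begin{proof}
We show that every rule preserves validity. For (basic), the side condition is validity itself. For any other rule, assume that the premises are valid. Let $r$ and $h$ be the command and the precondition of the conclusion. Fix $b\in B(h)$ and put $m=\bsem{r}b$. By~\eqref{eq:point}, it suffices to show that $m$ is below the postcondition.

\smallskip\noindent
\emph{Rule} (ann) \emph{and its five instances.} The premises say that $x$ is inductive, and $b\sqsubseteq x_0$. By Lemma~\ref{le:least}, $m=\out(a^b)\sqsubseteq\out(x)\sqsubseteq k$.

\smallskip\noindent
\emph{Rules} (cons), (join), (widen), (rec-fix), (meet). By~\eqref{eq:point}, $m$ is below the postcondition of any premise about $r$ whose precondition is above $b$. In the first four rules such a premise exists, respectively because $h\sqsubseteq h'$, by density, because $h\sqsubseteq h\,\nabla\,h'$, and because $b\sqsubseteq\bsem{\skp+s}b\sqsubseteq h'$. Its postcondition is below $k$. In (meet) every premise qualifies, so $m\sqsubseteq\bigsqcap_i k_i\sqsubseteq k$.

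\smallskip\noindent
\emph{Rules} (rec-star) \emph{and} (narrow). In both, $m\sqsubseteq b\oplus\sem{s}m$. For $r=\fix{s}$ this is the fixpoint equation. For $r=s^*$ it follows from $m=b\oplus\bigoplus_{i\in\N}\sem{s}(\bsem{s^i}b)$ and~\eqref{eq:S}. The first premise gives $m\sqsubseteq j$, and then the second gives $m\sqsubseteq b\oplus\sem{s}j\sqsubseteq h\oplus l$. Hence $m\sqsubseteq k$ in (rec-star), and $m\sqsubseteq j\sqcap h'\sqsubseteq j\,\Delta\,h'$ in (narrow).

\smallskip\noindent
\emph{Rule} (fix-star). Let $n=\bsem{\fix{s}}b$. Then $b\sqcup\sem{s}n=n$, so the constant annotation $n$ of $s^*$ is inductive and above $b$. Its output is $n$, as $\oplus=\sqcup$ here. Lemma~\ref{le:least} gives $m\sqsubseteq n$, and the premise gives $n\sqsubseteq k$.
\end{proof}

\subsection{Relative Completeness}

\begin{definition}[Expressiveness conditions, {\cite[Definition~4.3]{BBRR}}]
The language $\Lang$ is \emph{expressive} if it satisfies the following three conditions.
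\begin{itemize}
\item[(C1)] $\bsem{t}b\in\Lang$ for every command $t$ and every $b\in\Lang\cap B$.
\item[(C2)] For $h\in\Lang$, each element of $B(h)$ lies below an element of $\Lang\cap B(h)$.
\item[(C3)] $\Lang$ is closed under arbitrary joins. \hfill$\lozenge$
\end{itemize}
\end{definition}

\begin{theorem}[Relative completeness]\label{th:complete}
In both settings, if $\Lang$ satisfies {\rm(C1)} and {\rm(C2)}, then each valid triple is derivable by the core rules. In particular, this holds for every expressive language.
\end{theorem}

\begin{proof}
We use structural induction on $r$, for all valid triples $\tr{h}{r}{k}$ at once. If $r$ is elementary, apply (basic). Otherwise let $X=\Lang\cap B(h)$.

Take $b\in X$. By (C1), the annotation $a^b$ has its values in $\Lang$. It is inductive, so each edge gives a valid triple about an immediate subcommand of $r$, and these triples are derivable by the induction hypothesis. Moreover $b\sqsubseteq a^b_0$ and $\out(a^b)=\bsem{r}b\sqsubseteq k$. Hence (ann) derives $\tr{b}{r}{k}$.

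By (C2), each element of $B(h)$ lies below a member of $X$. Therefore $\bigsqcup X=h$ and $X$ is dense. Rule (join), applied to the triples $\tr{b}{r}{k}$ for $b\in X$, derives $\tr{h}{r}{k}$.
\end{proof}

This completes the proof of the main theorem. The two refinements given in \cite[Corollary~4.6 and Proposition~4.8]{BBRR} follow by the same method. The first holds because (iter) enters only through the diagram of a star.

\begin{corollary}[Completeness without (iter)]
Under {\rm(C1)} and {\rm(C2)}, each valid triple whose command contains no star is derivable by the core rules other than {\rm(iter)}.
\end{corollary}

For the second, we join the annotations in place of their conclusions. This failed in \S\,\ref{sec:example}, but it works when the semantics is additive. Unlike~\cite{BBRR}, we do not assume that the basis is irreducible.

\begin{proposition}[Completeness without (join)]
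In the domain setting, suppose that $\Lang$ satisfies {\rm(C1)--(C3)} and that every $\sem{s}$ preserves all joins. Then each valid triple is derivable by {\rm(basic)}, {\rm(seq)}, {\rm(choice)}, {\rm(inv-fix)}, {\rm(fix-star)} and {\rm(cons)}.
\end{proposition}

\begin{proof}
Follow the induction of Theorem~\ref{th:complete}, but for compound $r$ put $x_v=\bigsqcup_{b\in X}a^b_v$. This annotation has values in $\Lang$ by (C1) and (C3), and it is inductive because the edge maps preserve joins. Also $h=\bigsqcup X\sqsubseteq x_0$ and $\out(x)=\bigsqcup_{b\in X}\bsem{r}b\sqsubseteq k$. If $r$ is not a star, the induction hypothesis and (ann) finish the proof. If $r=s^*$, put $j=\out(x)\in\Lang$. Then $h\sqsubseteq j\sqsubseteq k$ and $\sem{s}j=\bigsqcup_i\sem{s}x_i\sqsubseteq j$. Derive $\tr{j}{s}{j}$ by the induction hypothesis, and apply (inv-fix), (fix-star) and (cons).
\end{proof}

Baldan et al.\ remark that (C3) can be weakened to Cook's requirement~\cite{Cook} that $\sem{r}h\in\Lang$ for all $h\in\Lang$. Theorem~\ref{th:complete} does not need this either.

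\begin{example}[An inexpressible strongest postcondition]
Work in the domain setting, with $D=\wp(\{-,0,+\})$ and the singletons as basis. Let the elementary commands be $\skp$ and the tests $x\neq0?$ and $x=0?$, acting as filters on the sign of $x$. Let $\Lang$ consist of all elements of $D$ except $\{-,+\}$. By structural induction, $\bsem{r}b$ is always $b$ or $\varnothing$, so (C1) holds. Condition (C2) holds because $B\subseteq\Lang$. Hence APPL is complete for $\Lang$, although $\sem{x\neq0?}\{-,0,+\}=\{-,+\}\notin\Lang$. \hfill$\lozenge$
\end{example}

\section{Non-determinism: Interpretation Monoids}\label{sec:monoid}

An \emph{interpretation monoid} \cite[\S\,5.1]{BBRR} is an instance of our monoid setting with one further axiom, which serves to keep the values of $\bsem{r}$ in the submonoid generated by $B$. We regarded $\bsem{r}$ as a map into $D$ and did not use this axiom. Theorems~\ref{th:sound} and~\ref{th:complete} therefore include the soundness and completeness results for interpretation monoids, and no second proof is required. This covers the instances that~\cite{BBRR} relates to incorrectness logic~\cite{OHearn} and to Hyper Hoare Logic~\cite{DM}. In the latter, dropping (C3) admits many more languages.

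\begin{example}[Hyperproperties]
Let $D=\wp(\wp(\Sigma))$ for a set $\Sigma$ of states, ordered by inclusion, with the singletons $\{S\}$ as basis. Define
\[
\textstyle\bigoplus_i H_i\triangleq\bigl\{\bigcup_i S_i\bigm| S_i\in H_i\text{ for all }i\bigr\},
\qquad
\bsem{e}\{S\}\triangleq\{\mathrm{post}(e)(S)\},
\]
where $\mathrm{post}(e)(S)$ is the set of states that $e$ can reach from $S$. A sum of singletons is a singleton, so $\bsem{r}b\in B$ for all $b\in B$, by structural induction on the $\mathsf{fix}$-free command $r$. Hence \emph{every} language $\Lang\supseteq B$ satisfies (C1) and (C2), and APPL is complete for it. The only such language that satisfies (C3) is $D$ itself. \hfill$\lozenge$
\end{example}

\section{Related Work}\label{sec:related}

\paragraph{The original proof.}
The logic, its semantics, the notion of density and the theorem are due to Baldan et al.~\cite{BBRR}, and we know of no other proof of the theorem. The idea of using (join) to reduce completeness to basis elements is theirs, and the values of our annotation $a^b$ are the intermediate assertions that occur in their case analysis. The checks of the auxiliary rules are also close to theirs. Our addition is Lemma~\ref{le:least} with rule (ann), which replace the laws of the semantics and the separate arguments for each construct, in both directions and both settings. We also keep the postcondition fixed in (join), which removes the strongest-postcondition lemma and (C3).

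\paragraph{Inductive assertions and Hoare logic.}
Inductive annotations come from Floyd~\cite{Floyd}, and de Bakker and Meertens~\cite{dBM} study the completeness of his method. Least solutions of flow equations over a lattice are basic to abstract interpretation~\cite{CC}. Relative completeness goes back to Cook~\cite{Cook}. Nagasamudram and Naumann~\cite{NN} turn an annotation of a whole program into a Hoare derivation, and deduce Cook's theorem from this. Arthan et al.~\cite{AMMO} give a uniform soundness and completeness proof for Hoare logics in which, among other hypotheses, each valid triple for a sequence factors through an intermediate assertion. Neither argument applies directly to APPL, as \S\,\ref{sec:example} shows. This is why our diagrams have only one level and why (join) is applied again at every level.

\paragraph{Program logics for hyperproperties.}
Dardinier and M\"uller~\cite{DM} combine branches by the sum used in \S\,\ref{sec:monoid}. Their completeness proof for Hyper Hoare Logic uses the rule (Exist) to reduce to a precondition that describes a single set of states. This is an earlier form of the reduction to basis elements.

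\section{Conclusion and Future Work}

At a basis element, the semantics of a compound APPL command is the output of a least inductive annotation. Minimality makes the rules for the constructs sound. Under (C1) the annotation can be used in a derivation, and under (C2) rule (join) passes from basis elements to all assertions.

The derivations obtained in this way may branch infinitely, as do those of~\cite{BBRR}, so the proof gives no procedure for finding finite ones. We have also not determined exactly which assertion languages make APPL complete. Conditions (C1) and (C2) are only shown to be sufficient.

\section*{Disclosure of Use of AI}
This paper, including its proofs, was produced by an AI system. The proofs have not been checked in a proof assistant.

\end{document}
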